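\documentclass[a4paper,11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asA}{A}
\newtheorem{asB}{B}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\p{\partial}
\def\toP{\stackrel{P}{\longrightarrow}}
\def\toD{\stackrel{d}{\longrightarrow}}
\def\wh#1{\widehat{#1}}
\def\ol#1{\overline{#1}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\vol{\mathrm{vol}}
\def\df{\mathrm{d}}

\title{An elementary proof of asymptotic normality for local increment drift estimation in Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Shimizu's consistency and asymptotic normality theorems for the least squares estimator of a deterministic drift observed at high frequency in stationary Gaussian noise. The assumptions, rates, and limit laws are unchanged. The proof combines a moment bound for one normal variable with one calculus inequality, which is proved by a change of variables. It needs no chaining, no entropy bound, and no uniform control of the Hessian of the contrast.

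\begin{flushleft}
{\it Keywords:} Gaussian processes, high-frequency data, nonlinear least squares, asymptotic normality, Morrey's inequality
\vspace{1mm}\\
{\it MSC2010:} {\bf 62M10}; 62F12, 60G15.
\end{flushleft}
\end{abstract}

\section{Introduction}

A deterministic trend plus stationary Gaussian noise is a basic model for data collected over time. When the trend has a parametric derivative $\mu_\xi$, the model reads
\begin{equation}
X_t=Z_t+\int_0^t\mu_\xi(s)\,\df s,\quad t\ge0,\label{model}
\end{equation}
with $Z$ a centered stationary Gaussian process. Shimizu~\cite{s26} estimates $\xi$ by least squares on the increments of $X$, sampled with a shrinking mesh over a growing horizon. He shows that the estimator is consistent and asymptotically normal, at a rate that depends on all the covariances of the increments. The purpose of this note is to prove these results more simply.

The score at the true parameter $\xi_0$ is exactly Gaussian, so the whole difficulty lies in controlling the noise at the random point $\wh\xi_n$. The proof in \cite{s26}, the only earlier one we know, does this by two applications of Dudley's entropy inequality~\cite{d67}. The first gives uniform convergence of the contrast, as required by a general consistency theorem for M-estimators. The second bounds the random part of the Hessian uniformly near $\xi_0$. It enters a lemma that splits the Hessian, averaged along the segment from $\xi_0$ to $\wh\xi_n$, into four terms and treats each in turn.

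Our proof replaces suprema by integrals over the parameter, whose expectations can be computed pointwise. For a function $G$ of $p$ variables, the fundamental theorem of calculus gives
\begin{equation}
|G(\xi)-G(\xi_0)|^{2p}\le C|\xi-\xi_0|^p\int_{|y-\xi_0|<|\xi-\xi_0|}|\p G(y)|^{2p}\,\df y.\label{intro-ineq}
\end{equation}
Applied to the random part of the contrast, this yields consistency. For asymptotic normality we apply it to the random part of the score, less its linear term, and use the fact that $|\xi-\xi_0|/|y-\xi_0|\ge1$ on the domain of integration. A single integral with weight $|y-\xi_0|^{-p}$ then controls the score at all distances from $\xi_0$ at once, and the estimating equation can be solved directly. The discretization error is included in the noise from the start, so it needs no uniform estimates of its own.

The ingredients have a long history. Inequality \eqref{intro-ineq} is a case of Morrey's inequality, and the proof we include is the classical averaging over segments; compare Brezis~\cite[Theorem~9.12]{b11}. Bounding random fields by Sobolev embedding is a familiar device in asymptotic statistics; see Yoshida~\cite{y11}, \cite[Remark~2.2]{y21} and, for Gaussian processes, Bachoc~\cite{b14}. Used on the Hessian, however, that embedding calls for a third parameter derivative, which the assumptions of \cite{s26} do not provide. The weighted bound for the score avoids this. Deriving consistency from a comparison of the contrast at $\wh\xi_n$ and at $\xi_0$ is standard in nonlinear least squares; see Jennrich~\cite{j69} and Wu~\cite{w81}. So is the final absorption of a relative error in the estimating equation; compare van der Vaart~\cite[proof of Theorem~5.21]{v98}. No result from these works is used in the proofs.

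Section~\ref{sec:models} recalls the setting. Section~\ref{sec:main} states the theorems and gives an example, Section~\ref{sec:conclusion} comments on the hypotheses that are actually used, and Section~\ref{sec:proofs} contains the proofs. Assumptions and theorems are numbered as in \cite{s26}.

\subsection*{Notation}

\begin{itemize}
\item The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$. A set $D\subset\R^p$ has closure $\ol D$ and Lebesgue measure $\vol(D)$.
\item The symbols $\p=\p_\xi$ and $\p^2=\p_\xi^2$ stand for the gradient and the Hessian in the parameter. For a vector-valued map $G$, $\p G$ is the Jacobian matrix.
\item The letter $C$ denotes a finite nonrandom constant that may change from line to line. It depends neither on $n$ nor on the point at which a function is evaluated.
\item Sums over $i$ or $j$ run from $1$ to $n$, and limits are taken as $n\to\infty$ unless otherwise indicated.
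\end{itemize}

\section{Models and Assumptions}\label{sec:models}

Let $\Xi\subset\R^p$ be bounded, open, and convex, and let $\mu_\xi:[0,\infty)\to\R$ be locally integrable for each $\xi\in\ol\Xi$. The process $X$ follows \eqref{model} with $\xi=\xi_0\in\Xi$, and $\E[Z_tZ_s]=K(|t-s|)$. The data are $X_{t_0},\dots,X_{t_n}$, where
\[
t_i=ih_n,\qquad h_n\to0,\qquad T_n:=nh_n\to\infty.
\]
Increments are denoted by $\Delta_i^nX=X_{t_i}-X_{t_{i-1}}$ and $\Delta_i^nZ=Z_{t_i}-Z_{t_{i-1}}$. Two conditions concern the noise.

\begin{asA}\label{A1}
For some $\alpha\in(0,2]$, $\ \max_i\sum_j|\Cov(\Delta_i^nZ,\Delta_j^nZ)|\le Ch_n^\alpha$.
\end{asA}

\begin{asA}\label{A2}
For some $\beta\in(0,2]$ and $c_K>0$, $\ K(0)-K(t)=c_Kt^\beta+o(t^\beta)$ as $t\downarrow0$.
\end{asA}

The next five concern the drift.

\begin{asB}\label{B1}
For each fixed $t$, $\mu_\xi(t)$ is continuous in $\xi\in\ol\Xi$.
\end{asB}

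\begin{asB}\label{B2}
For each fixed $t$, $\mu_\xi(t)$ is of class $C^2$ in $\xi\in\ol\Xi$.
\end{asB}

\begin{asB}\label{B3}
$|\p_t\mu_\xi(t)|\le C$ for all $\xi\in\ol\Xi$ and $t\ge0$.
\end{asB}

\begin{asB}\label{B4}
For some numbers $a_n\to\infty$,
\[
\frac1{a_n}\sum_i\{\mu_\xi(t_{i-1})-\mu_{\xi_0}(t_{i-1})\}^2\to Q(\xi,\xi_0)\quad\text{uniformly in }\xi\in\ol\Xi,
\]
where $Q\ge0$ is continuous on $\ol\Xi\times\ol\Xi$ and $Q(\cdot,\xi_0)$ vanishes exactly at $\xi_0$.
\end{asB}

\begin{asB}\label{B5}
$|\p_\xi\mu_\xi(t)|\le M(t)$ for all $\xi\in\ol\Xi$ and $t\ge0$, where $\sum_iM(t_{i-1})^2=O(b_n)$ for some numbers $b_n\to\infty$.
\end{asB}

\paragraph{LSE-type contrast functions.}
The estimator $\wh\xi_n$ is any measurable minimizer over $\ol\Xi$ of
\[
H_n(\xi)=\sum_i\{\Delta_i^nX-h_n\mu_\xi(t_{i-1})\}^2.
\]
With $r_i^n=\int_{t_{i-1}}^{t_i}\{\mu_{\xi_0}(s)-\mu_{\xi_0}(t_{i-1})\}\,\df s$, the model and B\ref{B3} give
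\begin{equation}
\Delta_i^nX-h_n\mu_{\xi_0}(t_{i-1})=\Delta_i^nZ+r_i^n,\qquad |r_i^n|\le Ch_n^2.\label{residual}
\end{equation}

\section{Main Results and Examples}\label{sec:main}

\subsection{Main Theorems}

The three statements below are due to Shimizu~\cite{s26}.

\begin{thm}\label{thm:consistency}
Assume A\ref{A1}, B\ref{B1}, B\ref{B3}--B\ref{B5}, and
\begin{equation}
a_nh_n^{2-\alpha}\to\infty,\qquad nh_n^2/a_n\to0,\qquad b_n=O(a_n).\label{balance}
\end{equation}
Then $\wh\xi_n\toP\xi_0$.
\end{thm}

The limit law involves the quantities
\[
w_i=\p_\xi\mu_{\xi_0}(t_{i-1}),\qquad I_n=\frac1{a_n}\sum_iw_iw_i^\top,\qquad V_n=\Var\Big(\sum_iw_i\Delta_i^nZ\Big)
\]
and three more conditions.

\begin{asB}\label{B6}
$I_n$ converges to a positive definite matrix $I=I(\xi_0)$.
\end{asB}

\begin{asB}\label{B7}
$V_n/(a_nh_n^\beta)$ converges to a positive definite matrix $\Gamma=\Gamma(\xi_0)$.
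\end{asB}

\begin{asB}\label{B8}
For some $\rho\in(0,1]$ and some bounded convex neighborhood $U$ of $\xi_0$,
\[
|\p_\xi^2\mu_\xi(t)|\le N(t),\qquad|\p_\xi^2\mu_\xi(t)-\p_\xi^2\mu_\eta(t)|\le L(t)|\xi-\eta|^\rho\qquad(\xi,\eta\in U,\ t\ge0),
\]
where $\sum_iN(t_{i-1})^2$ and $\sum_iL(t_{i-1})^2$ are both $O(a_n)$.
\end{asB}

\begin{thm}\label{thm:clt}
Assume A\ref{A1}, A\ref{A2}, B\ref{B1}--B\ref{B8}, $b_n=O(a_n)$, and
\[
a_nh_n^{2-(\alpha\wedge\beta)}\to\infty,\qquad nh_n^2/a_n\to0,\qquad nh_n^{4-\beta}\to0.
\]
Then
\[
\sqrt{a_nh_n^{2-\beta}}\,(\wh\xi_n-\xi_0)\toD{\cal N}(0,I^{-1}\Gamma I^{-1}).
\]
\end{thm}

The same proof covers other scales for $V_n$.

\begin{cor}\label{cor:scale}
Assume A\ref{A1}, B\ref{B1}--B\ref{B6}, B\ref{B8}, and \eqref{balance}. Let $v_n>0$ and a positive definite matrix $\Gamma_*$ satisfy
\begin{equation}
V_n/v_n\to\Gamma_*,\qquad na_nh_n^4/v_n\to0,\qquad R_n:=a_nh_n/\sqrt{v_n}\to\infty.\label{scale}
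\end{equation}
Then $R_n(\wh\xi_n-\xi_0)\toD{\cal N}(0,I^{-1}\Gamma_*I^{-1})$.
\end{cor}

\subsection{Example}

The noise level supplied by A\ref{A1} and B\ref{B3} is
\begin{equation}
\delta_n:=(a_nh_n^{2-\alpha})^{-1/2}+(nh_n^2/a_n)^{1/2},\label{delta}
\end{equation}
which tends to zero under \eqref{balance}. The estimator can converge much faster than $\delta_n$.

\begin{example}
Take a bounded interval $\Xi$, the drift $\mu_\xi(t)=e^\xi$, and the kernel $K(t)=e^{-|t|}$, for which A\ref{A1} holds with $\alpha=1$ \cite[Example~3.4]{s26}. Conditions B\ref{B1}--B\ref{B6} and B\ref{B8} hold with $a_n=b_n=n$ and $I=e^{2\xi_0}$. The sum $\sum_iw_i\Delta_i^nZ$ telescopes to $e^{\xi_0}(Z_{T_n}-Z_0)$, so $V_n\to2e^{2\xi_0}$. If $nh_n^2\to0$, Corollary~\ref{cor:scale} with $v_n=1$ gives
\[
T_n(\wh\xi_n-\xi_0)\toD{\cal N}(0,2e^{-2\xi_0}).
\]
Here $T_n\delta_n^2\ge1$, so even a remainder of order $\delta_n^2$ would not be negligible. For this reason the proof bounds the remainder relative to $|\wh\xi_n-\xi_0|$.
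\end{example}

\section{Concluding remarks}\label{sec:conclusion}

The proof uses less than the theorems assume. Condition A\ref{A2} plays no role, and the H\"older bound in B\ref{B8} is needed only for $\eta=\xi_0$. Moreover, consistency and the linear approximation \eqref{linear} below depend on the law of $Z$ only through the inequality
\[
\E\Big|\sum_ic_i\Delta_i^nZ\Big|^{2p}\le C\Big(h_n^\alpha\sum_ic_i^2\Big)^p,\qquad c\in\R^n.
\]
Both therefore hold for any noise with this property. When $p=1$, this includes every centered square-integrable process satisfying A\ref{A1}.

\paragraph{Future work.}
An extension to non-Gaussian noise is proposed in \cite[Section~4]{s26}. Under the moment inequality above, what remains is a central limit theorem for the single linear statistic $\sum_iw_i\Delta_i^nZ$. That step depends on the noise model, and we do not pursue it here.

\section{Proofs}\label{sec:proofs}

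We translate the parameter so that $\xi_0=0$. The precise form of \eqref{intro-ineq} is Lemma~\ref{lem:calculus}, proved at the end of this section.

\subsection{Proof of Theorem~\ref{thm:consistency}}

Suppressing the index $n$, define $f(\xi),\varepsilon\in\R^n$ and a random function $F$ by
\[
f_i(\xi)=\frac{\mu_\xi(t_{i-1})-\mu_0(t_{i-1})}{\sqrt{a_n}},\qquad
\varepsilon_i=\frac{\Delta_i^nZ+r_i^n}{h_n\sqrt{a_n}},\qquad
F(\xi)=\sum_i\varepsilon_if_i(\xi).
\]
By \eqref{residual}, $H_n(\xi)=a_nh_n^2|\varepsilon-f(\xi)|^2$. Hence
\begin{equation}
\wh\xi_n\ \text{ minimizes }\ |f(\xi)|^2-2F(\xi)\ \text{ over }\ol\Xi.\label{min}
\end{equation}

For nonrandom $c\in\R^n$, the variable $\sum_i\varepsilon_ic_i$ is normal. Its mean is at most $C(nh_n^2/a_n)^{1/2}|c|$ in absolute value, by \eqref{residual} and the Cauchy--Schwarz inequality. Its variance is at most $C|c|^2/(a_nh_n^{2-\alpha})$, by A\ref{A1} and $2|c_ic_j|\le c_i^2+c_j^2$. With $\delta_n\to0$ as in \eqref{delta}, it follows that
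\begin{equation}
\E\Big|\sum_i\varepsilon_ic_i\Big|^{2p}\le C\delta_n^{2p}\Big(\sum_i|c_i|^2\Big)^p.\label{moment}
\end{equation}
Applied entry by entry, this also holds for $c_i\in\R^p$ and for $c_i\in\R^{p\times p}$.

Condition B\ref{B5} and $b_n=O(a_n)$ give $\sum_i|\p f_i(y)|^2\le C$ on $\Xi$. Since $F(0)=0$, Lemma~\ref{lem:calculus} with $D=\Xi$, Fubini's theorem, and \eqref{moment} yield
\[
\E\sup_{\ol\Xi}|F|^{2p}\le C\int_\Xi\E|\p F(y)|^{2p}\,\df y\le C\delta_n^{2p}\to0.
\]
The function in \eqref{min} vanishes at $0$, so $|f(\wh\xi_n)|^2\le2\sup_{\ol\Xi}|F|\toP0$. By B\ref{B4}, $Q(\wh\xi_n,0)\toP0$. For each $r>0$, the continuous function $Q(\cdot,0)$ is bounded away from zero on the compact set $\{\xi\in\ol\Xi:|\xi|\ge r\}$. Therefore $\wh\xi_n\toP0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:clt} and Corollary~\ref{cor:scale}}

The hypotheses of Theorem~\ref{thm:clt} imply \eqref{balance}, and they imply \eqref{scale} with $v_n=a_nh_n^\beta$, $\Gamma_*=\Gamma$, and $R_n^2=a_nh_n^{2-\beta}$. It is thus enough to work under the hypotheses of Corollary~\ref{cor:scale}.

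Fix an open ball $U_0$ centered at $0$ whose closure lies in $U\cap\Xi$. Let $J=\p f$ be the $n\times p$ Jacobian matrix of $f$, and put $S_n=\p F(0)$. By Theorem~\ref{thm:consistency}, $\wh\xi_n\in U_0$ with probability tending to one. On that event, \eqref{min} gives
\begin{equation}
J(\wh\xi_n)^\top f(\wh\xi_n)=\p F(\wh\xi_n).\label{normal-eq}
\end{equation}

\medskip\noindent\underline{The left side of \eqref{normal-eq}.}
For $\xi\in U_0$, B\ref{B5} and B\ref{B8} give $|J(\xi)|\le C$ and $|J(\xi)-J(0)|\le C|\xi|$, and hence $|f(\xi)-J(0)\xi|\le C|\xi|^2$. As $J(0)^\top J(0)=I_n$, we get
\begin{equation}
|J(\xi)^\top f(\xi)-I_n\xi|\le C|\xi|^2,\qquad\xi\in U_0.\label{left}
\end{equation}

\medskip\noindent\underline{The right side of \eqref{normal-eq}.}
Apply Lemma~\ref{lem:calculus} with $D=U_0$ to $G(\xi)=\p F(\xi)-\p^2F(0)\xi$, and insert the factor $(|\xi|/|y|)^p\ge1$ in the integral. For all $\xi\in U_0$, this gives
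\[
|G(\xi)-S_n|^{2p}\le C|\xi|^{2p}\,Y_n,\qquad
Y_n:=\int_{U_0}\frac{|\p^2F(y)-\p^2F(0)|^{2p}}{|y|^p}\,\df y.
\]
By B\ref{B8}, $\sum_i|\p^2f_i(0)|^2\le C$ and $\sum_i|\p^2f_i(y)-\p^2f_i(0)|^2\le C|y|^{2\rho}$. So \eqref{moment} shows that
\[
\E|\p^2F(0)|^{2p}\le C\delta_n^{2p},\qquad
\E Y_n\le C\delta_n^{2p}\int_{U_0}|y|^{2p\rho-p}\,\df y\le C\delta_n^{2p},
\]
the integral being finite because $\rho>0$. Thus $\Lambda_n:=|\p^2F(0)|+Y_n^{1/(2p)}\toP0$, and
\begin{equation}
|\p F(\xi)-S_n|\le C\Lambda_n|\xi|,\qquad\xi\in U_0.\label{right}
\end{equation}

\medskip\noindent\underline{Conclusion.}
On the event $\{\wh\xi_n\in U_0\}$, \eqref{normal-eq}--\eqref{right} and B\ref{B6} give
\[
|\wh\xi_n-I^{-1}S_n|\le\gamma_n|\wh\xi_n|,\qquad
\gamma_n:=C\big(|I_n-I|+|\wh\xi_n|+\Lambda_n\big)\toP0.
\]
If also $\gamma_n\le1/2$, then $|\wh\xi_n|\le2|I^{-1}S_n|$. Hence, with probability tending to one,
\begin{equation}
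|\wh\xi_n-I^{-1}S_n|\le2\gamma_n|I^{-1}S_n|.\label{linear}
\end{equation}
The vector $R_nS_n=v_n^{-1/2}\sum_iw_i(\Delta_i^nZ+r_i^n)$ is Gaussian with covariance $V_n/v_n\to\Gamma_*$. By \eqref{residual} and $\sum_i|w_i|^2\le Ca_n$, its mean has norm at most $C(na_nh_n^4/v_n)^{1/2}\to0$. Therefore $R_nS_n\toD{\cal N}(0,\Gamma_*)$. Multiplying \eqref{linear} by $R_n$, we obtain
\[
R_n\wh\xi_n=I^{-1}R_nS_n+o_P(1)\toD{\cal N}(0,I^{-1}\Gamma_*I^{-1}),
\]
as claimed.\hfill$\square$

\subsection{Auxiliary lemma}

\begin{lem}\label{lem:calculus}
Let $D\subset\R^p$ be a bounded open convex set containing $0$. Let $G:\ol D\to\R^k$ be continuous, and differentiable in $D$ with bounded derivative.\footnote{Bounded partial derivatives suffice, should B\ref{B5} be read in that weaker sense. Then $G$ is Lipschitz and so differentiable almost everywhere. By Fubini's theorem, \eqref{ftc} holds for almost every $y$, which is all that the proof uses.}
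For $\xi\in\ol D$, put $D_\xi=\{y\in D:|y|<|\xi|\}$. Then
\[
|G(\xi)-G(0)|^{2p}\le C|\xi|^p\int_{D_\xi}|\p G(y)|^{2p}\,\df y,
\]
where $C$ depends only on $D$.
\end{lem}

\begin{proof}
Let $\xi\ne0$, write $\|\cdot\|$ for the norm of $L^{2p}(D_\xi)$, and fix $x\in\{0,\xi\}$. For $0<t\le1$, the map $y\mapsto(1-t)x+ty$ sends $D_\xi$ into itself, by convexity. Integration along the segment from $x$ to $y\in D_\xi$ gives
\begin{equation}
|G(y)-G(x)|\le2|\xi|\int_0^1|\p G((1-t)x+ty)|\,\df t.\label{ftc}
\end{equation}
The map has Jacobian determinant $t^p$, so the integrand, as a function of $y$, has norm at most $t^{-1/2}\|\p G\|$. Since $\int_0^1t^{-1/2}\,\df t=2$, taking norms in \eqref{ftc} yields $\|G-G(x)\|\le4|\xi|\,\|\p G\|$. Using both choices of $x$, we find
\[
\vol(D_\xi)^{1/(2p)}\,|G(\xi)-G(0)|\le\|G-G(\xi)\|+\|G-G(0)\|\le8|\xi|\,\|\p G\|.
\]
Finally, with $d=\sup_{y\in D}|y|$, the set $D_\xi$ contains $(|\xi|/d)D$, so $\vol(D_\xi)\ge(|\xi|/d)^p\vol(D)$. Raising the last display to the power $2p$ proves the lemma.
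\end{proof}

\end{document}
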